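\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\e{\varepsilon}
\def\vt{\vartheta}
\def\dd{{\rm d}}
\def\II{{\rm I}}
\def\dist{\mathfrak{d}}
\def\HH{\mathcal{H}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On Parameter Estimation in Hidden Linear Systems\\
with Arbitrary Ratio of the Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multidimensional partially observed linear Gaussian system has observation
noise of intensity $\e\to0$ and state noise of arbitrary intensity
$\psi_\e\in[0,1]$. Its coefficients and initial state depend on a vector
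parameter. We prove asymptotic normality, convergence of moments and efficiency
of the MLE and Bayes estimators with no balance condition on the two
intensities, and we find the asymptotics of the Fisher information. For
$\psi_\e=\e^\delta$ we give a necessary and sufficient condition for consistent
estimation. This condition alone makes the MLE efficient, in suitable local
coordinates, on an open dense set. The results extend a theorem of Kutoyants
(scalar system, zero initial state, $0<\delta<\frac13$) and settle the two cases
left open there. In the scalar model the risk can decrease with $\psi_\e$,
increase with it, or have a maximum at $\psi_\e\asymp\e^{1/3}$.
\end{abstract}
\noindent MSC 2020 Classification: 62M05, 62F12, 62M20.

\bigskip
\noindent{\sl Key words}: \textsl{Partially observed linear system, small
noise, mixed rates, relative degree, asymptotic efficiency.}

\section{Introduction}

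Let a process $X^T=(X_t,0\le t\le T)$ with values in $\RR^m$ be observed and a
process $Y^T$ with values in $\RR^n$ be hidden, where
\begin{align}
\label{01}
\dd X_t&=f(\vt,t)Y_t\,\dd t+\e\,\sigma(t)\,\dd W_t,& X_0&=0,\\
\label{02}
\dd Y_t&=a(\vt,t)Y_t\,\dd t+\psi_\e\, b(\vt,t)\,\dd V_t,& Y_0&=y_0(\vt).
\end{align}
The vector Wiener processes $W,V$ are independent. The matrix functions
$f,a,b,\sigma$, the vector function $y_0$ and the intensities $\e\in(0,1]$,
$\psi=\psi_\e\in[0,1]$ are given. The unknown parameter $\vt$ lies in the closure
$\bar\Theta$ of a bounded open convex set $\Theta\subset\RR^d$, and $\e\to0$.

Put $\Gamma=\sigma\sigma^\top$ and
$M(\vt,t)=f(\vt,t)\Ex_\vt(Y_t|X_s,s\le t)$. The likelihood is \cite{LS01}
\[
L(\vt,X^T)=\exp\left\{\frac1{\e^2}\int_0^TM^\top\Gamma^{-1}\dd X_t
-\frac1{2\e^2}\int_0^TM^\top\Gamma^{-1}M\,\dd t\right\}.
\]
We use its modification continuous in $\vt$. The maximum likelihood estimator
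(MLE) $\hat\vt_\e$ is any measurable maximizer of $L$ on $\bar\Theta$. The Bayes
estimator (BE) $\tilde\vt_\e$ is the posterior mean for a prior density which is
continuous and positive on $\bar\Theta$.

Three relations between the noises have been studied for the scalar system. If
$\psi=\e$ and $y_0\ne0$, both estimators are efficient with rate $\e$; see
\cite[Chapter 6]{Kut94}. In this regime one-step estimators are constructed in
\cite{KZ21}, and an unknown initial value is estimated in \cite{Kut25}. If
$\psi=1$ and $y_0=0$, the rate is $\sqrt\e$; see \cite{Kut19}, and \cite{Kut20b}
for one-step estimators. The third case is our starting point. Kutoyants
\cite[Theorem 1]{Kut20} proved that if $y_0=0$ and $\psi=\e^\delta$,
$0<\delta<\frac13$, then
\begin{equation}
\label{03}
\sqrt{\frac\psi\e}\,(\hat\vt_\e-\vt_0)\Longrightarrow
\mathcal N\left(0,\II_2(\vt_0)^{-1}\right),\qquad
\II_2(\vt)=\int_0^T\frac{\dot S(\vt,t)^2}{2S(\vt,t)\sigma(t)}\,\dd t .
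\end{equation}
Here $S=fb$, $\vt_0$ is the true value, and a dot stands for differentiation in
$\vt$. He also proved convergence of moments, efficiency, and the same
properties for the BE. Thus the state noise improves the estimation. Two cases
are left open in \cite[Section 3]{Kut20}. One is $\frac13<\delta<1$, where the
rate $\psi$ is suggested. The other is $y_0\neq0$, where an ``atom'' appears at
$t=0$.

Related effects are known in other models. A volatility observed in noise was
studied by Gloter and Jacod \cite{GJ01} and by Rei\ss\ \cite{R11}. The Fisher
information for the scale of a Gaussian series in noise, including integrated
processes, was computed by Sabel and Schmidt-Hieber \cite{SS14}; see
\cite{CK22} for fractional signals in continuous time. Different rates for the
drift and diffusion parameters of a sampled small diffusion appear in
\cite{SU03}.

In this work the dimensions, the initial state and the function $\psi_\e$ are
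arbitrary, and the state noise may pass through several integrations before it
reaches the observations. Theorem \ref{T1} gives the properties of the
estimators, whose coordinates in general have different rates. Theorem \ref{T2}
computes the Fisher information. Theorem \ref{T3} removes, for $\psi=\e^\delta$,
all assumptions on the parametrization except smoothness and a necessary
identifiability condition. As far as we know, the case $y_0\ne0$,
$\e\ll\psi\ll1$ is new even for the scalar system. There we obtain (Corollary
\ref{C1})
\begin{equation}
\label{04}
\Ex_{\vt_0}(\hat\vt_\e-\vt_0)^2\sim
\left(\frac{\II_0(\vt_0)}{\e\psi}+\frac{\II_1(\vt_0)}{\psi^2}
+\frac\psi\e\,\II_2(\vt_0)\right)^{-1}
\end{equation}
with explicit $\II_0$ and $\II_1$. The first term is the atom at $t=0$. The other
two are of the same order exactly when $\psi^3\asymp\e$.

As in \cite{Kut20}, we verify the conditions of Ibragimov and Khasminskii
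\cite{IH81}. However, we work with the covariance operator of the observations
and do not expand the Kalman-Bucy filter. The use of Hilbert-Schmidt bounds and
of locally constant coefficients is in the spirit of \cite{R11}.

\section{Main result}

Let $\HH=L^2([0,T];\RR^m)$, with scalar product $\la\cdot,\cdot\ra$. We write
$\|\cdot\|$ for $L^2$ norms and operator norms, $\|\cdot\|_2$ for the
Hilbert-Schmidt norm and $\|\cdot\|_\infty$ for the uniform norm. A matrix
function of $t$ is identified with a multiplication operator. The derivative of
$F$ in a direction $v\in\RR^d$ is $\dot Fv$. Positive constants $c,C$ do not
depend on $\e,\psi,\vt$, and $x\asymp y$ means $cy\le x\le Cy$.

Let $f_{i,0}$ be the $i$-th row of $f$, and put
$f_{i,k+1}=\partial_tf_{i,k}+f_{i,k}\,a$.

{\it Conditions} $\mathcal A$. There are integers $r_1,\dots,r_m\ge1$ with the
following properties.
\begin{description}
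\item[$\mathcal A_1$.] {\it The function $\sigma$ is continuous and $\Gamma(t)$ is
invertible for all $t\in[0,T]$.}
\item[$\mathcal A_2$.] {\it The rows $f_{i,k}$, $k\le r_i$, exist. These rows, the
functions $a,b,y_0$, and the first derivatives in $\vt$ of all of them are
continuous on $\bar\Theta\times[0,T]$.}
\item[$\mathcal A_3$.] {\it We have $f_{i,k}\,b\equiv0$ for $k<r_i-1$, and the
matrix $S(\vt,t)$ with rows $f_{i,r_i-1}\,b$ has rank $m$ on
$\bar\Theta\times[0,T]$.}
\end{description}
In control theory $(r_1,\dots,r_m)$ is called the vector relative degree
\cite{Is95}. The model of \cite{Kut20} has $m=r_1=1$ and $S=fb$. We put
$\Sigma=SS^\top$.

Let $\Phi(\vt,t,s)$ be the transition matrix of $y'=ay$, and let
\[
y_t(\vt)=\Phi(\vt,t,0)y_0(\vt),\qquad \mu(\vt,t)=f(\vt,t)y_t(\vt).
\]
Since $\partial_t^k\mu_i=f_{i,k}\,y_t$ for $k\le r_i$, the map
$\vt\mapsto\mu_i(\vt,\cdot)\in C^{r_i}[0,T]$ is continuously differentiable.
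Denote by $\mathcal W$ the space of $g\in\HH$ such that each $g_i$ is in the
$L^2$-Sobolev space of order $r_i$. For $g\in\mathcal W$ put
$Dg=(g_i^{(r_i)})_{i\le m}$ and $[g]=(g_i^{(k)}(0))_{i\le m,\,k<r_i}$. Let $J$
integrate the $i$-th component $r_i$ times from $0$. Finally, let $\bar f$ be the
matrix with rows $f_{i,r_i}$, and define
\[
(G_\vt x)(t)=S(\vt,t)x(t)+\bar f(\vt,t)\int_0^t\Phi(\vt,t,s)b(\vt,s)x(s)\,\dd s,
\qquad R_\vt=G_\vt G_\vt^*.
\]
Differentiating and using $\mathcal A_3$, we see that the Volterra operator with
kernel $f(\vt,t)\Phi(\vt,t,s)b(\vt,s)$ equals $JG_\vt$. So the Gaussian variable
$\int_0^Tg^\top\dd X_t$, $g\in\HH$, has mean $\la g,\mu(\vt)\ra$ and variance
$\la g,K_\vt g\ra$, where
\[
K_\vt=\e^2\Gamma+\psi^2JR_\vt J^*.
\]
The Fisher information matrix $\II_\e(\vt)$ of this Gaussian model is given by
\begin{equation}
\label{fi}
v^\top\II_\e(\vt)v=\la\dot\mu v,K_\vt^{-1}\dot\mu v\ra
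+\tfrac12\tr\big[(K_\vt^{-1}\dot K_\vt v)^2\big].
\end{equation}

To describe the rates, put
\[
\bar\psi=\max(\e,\psi),\qquad h=\e/\bar\psi,\qquad \tau_i=h^{1/r_i},\qquad
\tau_{ij}=\max(\tau_i,\tau_j).
\]
We call the following functions $F$ of $\vt$ the {\it characteristics} of the
system, and we attach to each of them an {\it accuracy} $\rho_F$:
\[
\begin{array}{c|c|c|c}
F(\vt)&\ \partial_t^k\mu_i(\vt,0)\in\RR,\ 0\le k<r_i\ &\ \mu(\vt,\cdot)\in\HH\
&\ \Sigma_{ij}(\vt,\cdot)\in L^2[0,T]\\[2pt]\hline
\rho_F&\e\,\tau_i^{-k-1/2}\rule{0pt}{15pt}&\bar\psi&\tau_{ij}^{1/2}
\end{array}
\]
All accuracies lie in $[\e,1]$, and those of the first kind are at most
$\bar\psi$. Let $\varphi_l$ be the smallest $\rho_F$ among the characteristics
which depend on the $l$-th coordinate of $\vt$, with $\varphi_l=1$ if there are
none. Put $\varphi_\e=\diag(\varphi_1,\dots,\varphi_d)$.

{\it Conditions} $\mathcal B$.
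\begin{description}
\item[$\mathcal B_1$.] {\it $\varphi_\e\to0$ as $\e\to0$.}
\item[$\mathcal B_2$.] {\it For every compact $\KK\subset\Theta$ there is
$\kappa>0$ such that, for small $\e$,}
\[
\sum_F\frac{\|F(\vt)-F(\vt_0)\|^2}{\rho_F^2}\ge
\kappa\,|\varphi_\e^{-1}(\vt-\vt_0)|^2,\qquad\vt_0\in\KK,\ \vt\in\bar\Theta .
\]
\end{description}
Condition $\mathcal B_2$ holds if, for each $l$, the $l$-th coordinate of $\vt$ is
a Lipschitz function of the characteristics with $\rho_F=O(\varphi_l)$. It is
checked in examples in Section 3, and Theorem \ref{T3} does without it.

Let $\zeta$ be a standard Gaussian vector in $\RR^d$. By Lemma \ref{L6} below, the
model is locally asymptotically normal at each $\vt_0\in\Theta$, with
normalizing matrix $\II_\e(\vt_0)^{-1/2}\to0$. The Hajek-Le Cam theorem
\cite[Theorem 2.12.1]{IH81} then gives, for all estimators $\bar\vt_\e$ and all
$p>0$,
\begin{equation}
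\label{hl}
\lim_{\nu\to0}\liminf_{\e\to0}\sup_{|\vt-\vt_0|\le\nu}
\Ex_\vt\big|\II_\e(\vt_0)^{1/2}(\bar\vt_\e-\vt)\big|^p\ge\Ex|\zeta|^p .
\end{equation}
We call an estimator asymptotically efficient if equality holds here, with
$\limsup$ in place of $\liminf$, for all $\vt_0\in\Theta$ and $p>0$.

\begin{theorem}
\label{T1}
Let $\psi_\e\in[0,1]$ be any function of $\e$, and let conditions $\mathcal A$ and
$\mathcal B$ hold. Let $\vt^*_\e$ be the MLE or the BE. Then, uniformly in
$\vt_0$ on compacts of $\Theta$, we have $\II_\e(\vt_0)\asymp\varphi_\e^{-2}$ for
small $\e$, the estimator $\vt_\e^*$ is consistent, and for all $p>0$
\[
\II_\e(\vt_0)^{1/2}(\vt^*_\e-\vt_0)\Longrightarrow\zeta,\qquad
\Ex_{\vt_0}\big|\II_\e(\vt_0)^{1/2}(\vt^*_\e-\vt_0)\big|^p\longrightarrow
\Ex|\zeta|^p.
\]
Moreover, $\vt_\e^*$ is asymptotically efficient.
\end{theorem}

If $\psi=O(\e)$, the trace in \eqref{fi} is bounded and $\e^{-2}K_\vt$ has a
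bounded inverse. The singular case is $\e/\psi\to0$. For it we introduce two
quadratic forms. The first is
\[
Q_\e(\vt,g)=\min_{[z]=[g]}\int_0^\infty\left(\frac{z^\top\Gamma(0)^{-1}z}{\e^2}
+\frac{(Dz)^\top\Sigma(\vt,0)^{-1}Dz}{\psi^2}\right)\dd t,
\]
where $z$ runs over the analogue of $\mathcal W$ on the half-line. The second is a
time-dependent form of Whittle's formula. For a symmetric matrix function $P$
and $\Omega=\diag(({\rm i}\omega)^{r_1},\dots,({\rm i}\omega)^{r_m})$, put
\[
U_\e(\vt,P)=\frac1{4\pi}\int_0^T\!\!\int_\RR
\tr\Big[\big((\Sigma(\vt,t)+h^2\,\Omega\,\Gamma(t)\,\Omega^*)^{-1}P(t)\big)^2\Big]
\dd\omega\,\dd t .
\]
Let $\beta$ be the Butterworth polynomial of order $r$. This is the monic
polynomial whose roots are the zeros of $1+(-1)^rx^{2r}$ in the left half-plane.
Since $\beta(x)\beta(-x)=1+(-1)^rx^{2r}$, we can define numbers $q_{jk}$ by
\begin{equation}
\label{bw}
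\beta(x)\beta(y)-1-x^ry^r=(x+y)\sum_{j,k=0}^{r-1}q_{jk}\,x^jy^k .
\end{equation}

\begin{theorem}
\label{T2}
Let $\mathcal A$ and $\mathcal B_1$ hold, and let $\e/\psi\to0$. Then, uniformly in
$\vt\in\bar\Theta$ and in $v=\varphi_\e u$ with $|u|\le1$,
\begin{equation}
\label{dec}
v^\top\II_\e(\vt)v=Q_\e(\vt,\dot\mu v)
+\psi^{-2}\la D\dot\mu v,R_\vt^{-1}D\dot\mu v\ra+U_\e(\vt,\dot\Sigma v)+o(1).
\end{equation}
If $m=1$, then with $r=r_1$ and $\ell(t)=\big(h^2\Gamma(t)/\Sigma(\vt,t)\big)^{1/(2r)}$,
\begin{align}
\label{cq}
Q_\e(\vt,g)&=\e^{-2}\sum_{j,k=0}^{r-1}q_{jk}\,\ell(0)^{j+k+1}g^{(j)}(0)\,g^{(k)}(0),\\
\label{cu}
U_\e(\vt,P)&=\frac{2r-1}{8r^2\sin\frac\pi{2r}}\int_0^T
\frac{P(t)^2}{\Sigma(\vt,t)^2}\,\frac{\dd t}{\ell(t)} .
\end{align}
\end{theorem}

Under $\mathcal B_2$ the left side of \eqref{dec} is at least $c|u|^2$ on compacts
of $\Theta$. So the quadratic form on the right may replace $\II_\e$ in Theorem
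\ref{T1}.

Now let $\psi=\e^\delta$, $\delta\ge0$. Then $\rho_F=\e^{\gamma_F}$ with
$\gamma_F\ge0$. We call $F$ {\it informative} if $\gamma_F>0$. The derivatives at
$t=0$ are always informative, $\mu$ is informative if and only if $\delta>0$,
and $\Sigma_{ij}$ if and only if $\delta<1$.

\begin{theorem}
\label{T3}
Let $\mathcal A$ hold and let $\psi=\e^\delta$, $\delta\ge0$.

(i) An estimator consistent at all points of $\bar\Theta$ exists if and only if
the informative characteristics separate the points of $\bar\Theta$. In this
case, for all $\nu,N>0$,
\[
\sup_{\vt_0\in\bar\Theta}\Pb_{\vt_0}\big(|\hat\vt_\e-\vt_0|\ge\nu\big)=O(\e^N).
\]
(ii) In the same case, every point of an open dense subset of $\Theta$ has a
neighbourhood $\mathcal O$ with the following property. There is a $C^1$ map
$g:\bar\Theta\to\RR^d$ which takes $\mathcal O$ diffeomorphically onto a cube, such
that the model on $\mathcal O$ with parameter $g(\vt)$ satisfies $\mathcal A$ and
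$\mathcal B$. The estimator $g(\hat\vt_\e)$ of this parameter has all the
properties listed in Theorem \ref{T1}.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T1}]
We study the random field
\[
Z_\e(u)=\frac{L(\vt_0+\varphi_\e u,X^T)}{L(\vt_0,X^T)},\qquad
u\in\varphi_\e^{-1}(\bar\Theta-\vt_0).
\]
We use the following special case of \cite[Theorems 1.10.1 and 1.10.2]{IH81}.
Let $\varphi_\e\to0$. Suppose that, uniformly in $\vt_0$ on compacts of $\Theta$
and for small $\e$,
\begin{align}
\label{ik1}
&\Ex_{\vt_0}|Z_\e(u_1)^{1/p}-Z_\e(u_2)^{1/p}|^p\le C_p|u_1-u_2|^p
\quad\text{for all }p\ge2,\\
\label{ik2}
&\Ex_{\vt_0}Z_\e(u)^{1/2}\le e^{-c|u|^2}.
\end{align}
Suppose also that the finite-dimensional distributions of $Z_\e$ converge,
uniformly on compacts, to those of
$\exp\{u^\top\Delta-\frac12u^\top\II(\vt_0)u\}$, where
$\Delta\sim\mathcal N(0,\II(\vt_0))$ and $\II(\cdot)$ is continuous and positive
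definite. Then, for the MLE and the BE, $\varphi_\e^{-1}(\vt_\e^*-\vt_0)$
converges to $\II(\vt_0)^{-1}\Delta$ in law and with all moments, uniformly on
compacts. Note that the posterior mean is the Bayes estimator for the loss
$|\varphi_\e^{-1}\,\cdot\,|^2$. Note also that \eqref{ik1} and Kolmogorov's
criterion provide the continuous modification of $L$.

Lemmas \ref{L1}--\ref{L5} use only conditions $\mathcal A$. We begin with the
structure of $K_\vt$. The operator $G_\vt-S$ is a Volterra operator with
continuous kernel. Hence
\[
R_\vt=\Sigma(\vt)+N_\vt,
\]
where $\vt\mapsto N_\vt$ is continuously differentiable in the norm
$\|\cdot\|_2$. Further, $G_\vt S^\top\Sigma^{-1}$ is the identity plus a Volterra
operator, so it is invertible. Thus $G_\vt$ is onto and $R_\vt$ is invertible.
By compactness $c\le R_\vt\le C$. Put
\[
K_*=\e^2+\bar\psi^2JJ^*,\qquad H_\vt=K_*^{-1/2}K_\vt K_*^{-1/2},\qquad
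E=\psi K_*^{-1/2}J .
\]
Then
\begin{equation}
\label{cmp}
c\le H_\vt\le C,\qquad\|E\|\le1,\qquad H_\vt-H_{\vt_0}=E(R_\vt-R_{\vt_0})E^*.
\end{equation}
For $\psi\ge\e$ the first relation follows from the bounds on $\Gamma$ and
$R_\vt$. For $\psi<\e$ it holds because $K_\vt$ and $K_*$ both lie between $c\e^2$
and $C\e^2$.

Under $\Pb_{\vt_0}$ the variables
$\xi(g)=\int_0^T(K_{\vt_0}^{-1/2}g)^\top[\dd X_t-\mu(\vt_0,t)\dd t]$, $g\in\HH$,
are centered and jointly Gaussian, with variance $\|g\|^2$. Let $w\in\HH$, and
let $B$ be a symmetric Hilbert-Schmidt operator with orthonormal eigenbasis
$e_k$ and eigenvalues $\lambda_k$. Put $\xi_k=\xi(e_k)$, $w_k=\la w,e_k\ra$ and
\[
\Lambda(w,B)=\xi(w)+\frac12\sum_k\lambda_k(\xi_k^2-1).
\]
This is a sum of a single and a double Wiener integral, so it is linear in
$(w,B)$. Its variance is $\dist^2=\|w\|^2+\frac12\|B\|_2^2$. For real $x$,
\begin{align}
\ln\Ex_{\vt_0}e^{{\rm i}x\Lambda(w,B)}&=-\frac12\sum_k\left[\ln(1-{\rm i}x\lambda_k)
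+{\rm i}x\lambda_k+\frac{x^2w_k^2}{1-{\rm i}x\lambda_k}\right]\nonumber\\
&=-\tfrac12x^2\dist^2+O\big(|x|^3\|B\|\dist^2\big).
\label{cf}
\end{align}
To a pair $\vt_0,\vt\in\bar\Theta$ we attach
\begin{equation}
\label{wb}
w=K_{\vt_0}^{-1/2}(\mu(\vt)-\mu(\vt_0)),\qquad
B=K_{\vt_0}^{-1/2}(K_\vt-K_{\vt_0})K_{\vt_0}^{-1/2}
\end{equation}
and the corresponding number $\dist=\dist(\vt_0,\vt)$. By \eqref{cmp} we have
$c\le1+\lambda_k\le C$ and
\begin{equation}
\label{dd}
\dist(\vt_0,\vt)^2\asymp\|K_*^{-1/2}(\mu(\vt)-\mu(\vt_0))\|^2
+\|E(R_\vt-R_{\vt_0})E^*\|_2^2 .
\end{equation}
The first lemma collects standard Gaussian calculations.

\begin{lemma}
\label{L1}
Let $Z=L(\vt,X^T)/L(\vt_0,X^T)$, and let $w,B$ be given by \eqref{wb}. Then, for
$p\ge2$,
\begin{align}
\label{g1}
&e^{-C\dist^2}\le\Ex_{\vt_0}Z^{1/2}\le e^{-c\dist^2},\\
\label{g2}
&\big(\Ex_{\vt_0}|\ln Z-\Lambda(w,B)+\tfrac12\dist^2|^2\big)^{1/2}
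\le C\|B\|(\dist+\dist^2),\\
\label{g3}
&\Ex_{\vt_0}|Z^{1/p}-1|^p\le C_p\,\dist^p .
\end{align}
\end{lemma}
\begin{proof}
The $\xi_k$ determine $X^T$. They are independent under both measures, with laws
$\mathcal N(0,1)$ under $\Pb_{\vt_0}$ and $\mathcal N(w_k,1+\lambda_k)$ under
$\Pb_\vt$. Therefore
\[
-\ln\Ex_{\vt_0}Z^{1/2}=\sum_k\left[\frac12\ln\frac{2+\lambda_k}{2\sqrt{1+\lambda_k}}
+\frac{w_k^2}{4(2+\lambda_k)}\right]\asymp\dist^2,
\]
which is \eqref{g1}. Multiplying the densities, we get
\[
\ln Z=\sum_k\frac{w_k\xi_k+\frac12\lambda_k(\xi_k^2-1)}{1+\lambda_k}
-\frac12\sum_k\left[\frac{w_k^2-\lambda_k}{1+\lambda_k}+\ln(1+\lambda_k)\right].
\]
Since $\ln(1+\lambda)-\lambda/(1+\lambda)=\lambda^2/2+O(|\lambda|^3)$, this gives
\eqref{g2}.

All $L^p$ norms are equivalent on Gaussian polynomials of degree at most two
\cite[Theorem 5.10]{J97}. Hence $\Ex_{\vt_0}|\ln Z|^p\le C_p(\dist+\dist^2)^p$. The
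same bound holds under $\Pb_\vt$, because the right side of \eqref{dd} is
symmetric in $\vt_0,\vt$. From $|Z^{1/p}-1|^p\le(1+Z)\min(1,|\ln Z|^p)$ we obtain
the bound $\min\{2,C_p(\dist+\dist^2)^p\}$ for the left side of \eqref{g3}. This
proves \eqref{g3}.
\end{proof}

The next two lemmas treat the two terms in \eqref{dd}. For $g\in\mathcal W$ put
\[
|g|_\e^2=\e^{-2}\sum_{i\le m}\sum_{k<r_i}\tau_i^{2k+1}g_i^{(k)}(0)^2 .
\]

\begin{lemma}
\label{L2}
(a) For all $g\in\mathcal W$ and $\eta>0$,
\begin{align}
\label{m1}
c\,\bar\psi^{-2}\|g\|^2&\le\|K_*^{-1/2}g\|^2\le
C\big(|g|_\e^2+\bar\psi^{-2}\|Dg\|^2\big),\\
\label{m2}
|g|_\e^2&\le C_\eta\|K_*^{-1/2}g\|^2+\eta\,\bar\psi^{-2}\|Dg\|^2 .
\end{align}
(b) Let $h\to0$. Let $\vt$ and $g$ vary with $\e$ in such a way that $|g|_\e$ is
bounded and $\psi^{-1}Dg$ stays in a compact subset of $\HH$. Then
\[
\la g,K_\vt^{-1}g\ra=Q_\e(\vt,g)+\psi^{-2}\la Dg,R_\vt^{-1}Dg\ra+o(1).
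\]
\end{lemma}
\begin{proof}
For $\psi>0$, the number $\la g,K_\vt^{-1}g\ra$ is the minimum of
$\e^{-2}\la z,\Gamma^{-1}z\ra+\psi^{-2}\la x,R_\vt^{-1}x\ra$ over all
decompositions $g=z+Jx$. The minimum is attained at $z=\e^2\Gamma K_\vt^{-1}g$,
$x=\psi^2R_\vt J^*K_\vt^{-1}g$. Since $J\HH=\{z\in\mathcal W:[z]=0\}$, this means
that
\[
\la g,K_\vt^{-1}g\ra=\min_{[z]=[g]}\mathcal E(z),\qquad
\mathcal E(z)=\frac{\la z,\Gamma^{-1}z\ra}{\e^2}
+\frac{\la D(g-z),R_\vt^{-1}D(g-z)\ra}{\psi^2}.
\]
In the same way
\begin{equation}
\label{var}
\|K_*^{-1/2}g\|^2=\min_{[z]=[g]}\big\{\e^{-2}\|z\|^2+\bar\psi^{-2}\|Dg-Dz\|^2\big\}.
\end{equation}

(a) The lower bound in \eqref{m1} follows from $K_*\le C\bar\psi^2$. Take a smooth
function $\chi$ equal to $1$ near $0$ and supported in $[0,T)$, and put
$z_i(t)=\chi(t/\tau_i)\sum_{k<r_i}g_i^{(k)}(0)t^k/k!$. Since
$\bar\psi\tau_i^{r_i}=\e$, we have
\begin{equation}
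\label{test}
[z]=[g],\qquad\e^{-2}\|z\|^2+\bar\psi^{-2}\|Dz\|^2\le C|g|_\e^2 .
\end{equation}
With \eqref{var}, this gives the upper bound in \eqref{m1}.

Now let $\eta\le\min(1,T)$ and $k<r_i$. The Sobolev embedding, rescaled to the
interval $[0,\eta\tau_i]$, gives for every $z\in\mathcal W$
\[
\tau_i^{2k+1}z_i^{(k)}(0)^2\le
C\big(\eta^{-2k-1}\|z_i\|^2+\eta\,h^2\|z_i^{(r_i)}\|^2\big).
\]
Apply this to the minimizer in \eqref{var}, divide by $\e^2$, and use
$\|Dz\|^2\le2\|Dg-Dz\|^2+2\|Dg\|^2$. After renaming $\eta$ we get \eqref{m2}.

(b) Here $\bar\psi=\psi$. Let $\mathcal E_0$ be the functional minimized in
$Q_\e$, and let
\[
\mathcal E_1(z)=\e^{-2}\la z,\Gamma^{-1}z\ra+\psi^{-2}\la Dz,\Sigma^{-1}Dz\ra .
\]
By \eqref{test}, the minima of $\mathcal E,\mathcal E_0,\mathcal E_1$ under the
constraint $[z]=[g]$ are bounded. So each of the three minimizers satisfies
$\e^{-1}\|z\|+\psi^{-1}\|Dz\|=O(1)$. For any such family, $z/\psi$ is bounded in
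$\mathcal W$ and has norm $O(h)$ in $\HH$. Therefore $Dz/\psi\to0$ weakly, and
$z_i^{(k)}/\psi\to0$ in $L^2[0,T]$ for $k<r_i$. The operators
$R_\vt^{-1}-\Sigma^{-1}=-R_\vt^{-1}N_\vt\Sigma^{-1}$ are compact and depend
continuously on $\vt$. Expanding the square, we get
\[
\mathcal E(z)=\psi^{-2}\la Dg,R_\vt^{-1}Dg\ra+\mathcal E_1(z)+o(1).
\]
Applied to the minimizers of $\mathcal E$ and $\mathcal E_1$, this shows that the
same relation holds for the two minima.

Next fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ near $0$ and
supported in $[0,\eta]$. Then $[\chi z]=[z]$, and by the Leibniz rule
$\psi^{-1}\|D(\chi z)-\chi Dz\|\to0$. By the continuity of $\Gamma$ and $\Sigma$,
\[
\mathcal E_0(\chi z)\le(1+c_\eta)\mathcal E_1(z)+o(1),\qquad
\mathcal E_1(\chi z)\le(1+c_\eta)\mathcal E_0(z)+o(1),
\]
where $c_\eta\to0$ as $\eta\to0$. Hence $\min\mathcal E_1-\min\mathcal E_0\to0$.
\end{proof}

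The operator $E$ acts on each component separately: $E=\diag(E_1,\dots,E_m)$.
Put $A_\vt=\psi^2J^*K_\vt^{-1}J=E^*H_\vt^{-1}E$.

\begin{lemma}
\label{L3}
(a) For every bounded matrix function $P$,
\[
\|EPE^*\|_2\le C\max_{i,j}\tau_{ij}^{-1/2}\|P_{ij}\|_\infty .
\]
(b) Let $h\to0$. Let $\vt$ and a symmetric $P$ vary with $\e$ in such a way that
the functions $\tau_{ij}^{-1/2}P_{ij}$ stay in a compact subset of $C[0,T]$. Then
\[
\tfrac12\tr[(A_\vt P)^2]=U_\e(\vt,P)+o(1).
\]
(c) As $h\to0$, uniformly over scalar functions $q$ in a compact subset of
$C[0,T]$,
\[
\tau_{ij}\|E_iqE_j^*\|_2^2\ge c\|q\|^2-o(1).
\]
\end{lemma}
\begin{proof}
(a) The singular values $s_k$ of $r_i$-fold integration are $O(k^{-r_i})$. So
$\|E_i\|_2^2\le\sum_ks_k^2/(h^2+s_k^2)\le C/\tau_i$. It remains to note that
$\|E_iP_{ij}E_j^*\|_2\le\|P_{ij}\|_\infty\min(\|E_i\|_2,\|E_j\|_2)$.

(b) Put $B=EPE^*$, so that the trace equals $\tr[(H_\vt^{-1}B)^2]$. Here
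$\|B\|_2\le C$ by (a), and $\|B\|\le\|P\|_\infty\to0$. We make three reductions.

First, replace $R_\vt$ by $\Sigma(\vt)$. The bounds on $H_\vt$ in \eqref{cmp}
persist, and $H_\vt^{-1}$ changes by an operator with bounded Hilbert-Schmidt
norm. So the trace changes by $O(\|B\|\,\|B\|_2)=o(1)$.

Second, given $\eta>0$, replace $\Gamma$, $\Sigma$ and $\tau_{ij}^{-1/2}P_{ij}$ by
step functions within uniform distance $\eta$. The partition of $[0,T]$ can be
taken independent of $\e$. Then $H_\vt$ changes by $O(\eta)$ in operator norm and
$B$ by $O(\eta)$ in the norm $\|\cdot\|_2$. So the trace changes by $O(\eta)$.
The same is true of $U_\e$. Indeed, let
$\Pi=\diag\big((1+(\tau_i\omega)^{2r_i})^{-1/2}\big)$. The matrix
$\Pi(\Sigma+h^2\Omega\Gamma\Omega^*)\Pi$ lies between $c$ and $C$ and changes by
$O(\eta)$, while for every symmetric matrix $P$
\begin{equation}
\label{pi}
\int_\RR\|\Pi P\Pi\|_2^2\,\dd\omega\asymp\sum_{i,j}P_{ij}^2/\tau_{ij}.
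\end{equation}
So it suffices to prove (b) for step functions and $N_\vt=0$.

Third, we change the boundary conditions, as in the classical proof of Weyl's
law. Let $\mathcal V$ consist of the functions which have the smoothness of
$\mathcal W$ on each interval of the partition, with no conditions at the nodes.
This is a Hilbert space with squared norm
\[
\mathfrak a(z)=\la z,\Sigma z\ra+h^2\la D'z,\Gamma D'z\ra,\qquad
D'z=\big((-1)^{r_i}z_i^{(r_i)}\big)_{i\le m}.
\]
For a closed subspace $\mathcal V'$, define a symmetric operator $A(\mathcal V')$ on
$\HH$ by
\[
\la x,A(\mathcal V')x\ra=\sup_{z\in\mathcal V'}\{2\la x,z\ra-\mathfrak a(z)\}.
\]
Its norm is at most $\|\Sigma^{-1}\|_\infty$. It equals $\iota\,{\rm pr}\,\iota^*$,
where $\iota:\mathcal V\to\HH$ is the embedding and ${\rm pr}$ is the orthogonal
projection of $\mathcal V$ onto $\mathcal V'$. The substitution $z=J^*g$ in
\[
\la x,A_\vt x\ra=\sup_{g\in\HH}\{2\la Jx,g\ra-\la g,(h^2\Gamma+J\Sigma J^*)g\ra\}
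\]
shows that $A_\vt=A(J^*\HH)$. Let $A^\circ$ correspond to the subspace defined by
periodic boundary conditions on each interval. Both subspaces have finite
codimension in $\mathcal V$, independent of $\e$. So $A_\vt-A^\circ$ has bounded
rank and bounded norm, and
\[
\tr[(A_\vt P)^2]-\tr[(A^\circ P)^2]=O(\|P\|_\infty^2)=o(1).
\]

On an interval of length $T'$, the operator $A^\circ$ acts on the Fourier mode of
frequency $\omega=2\pi k/T'$ as the matrix $(\Sigma+h^2\Omega\Gamma\Omega^*)^{-1}$.
This interval therefore contributes $\sum_{k\in\mathbb Z}\phi(2\pi k/T')$ to
$\tr[(A^\circ P)^2]$, where $\phi(\omega)$ is the integrand of $U_\e$. The sum
differs from $\frac{T'}{2\pi}\int\phi\,\dd\omega$ by at most the total variation
of $\phi$. Now $\phi$ is a rational function of bounded degree and
$0\le\phi\le C\|P\|_\infty^2$. Its variation is thus
$O(\|P\|_\infty^2)=o(1)$, and (b) follows.

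(c) The proof of (b) applies when $\Gamma$, $\Sigma$ and $R_\vt$ are replaced by
identities, and then $A_\vt=E^*E$. Take $P_{ij}=P_{ji}=\tau_{ij}^{1/2}q$ and all
other entries zero, and use \eqref{pi}.
\end{proof}

For $u\in\RR^d$ define
\[
w_\vt(u)=K_*^{-1/2}\dot\mu(\vt)\varphi_\e u,\qquad
B_\vt(u)=E(\dot R_\vt\varphi_\e u)E^*,\qquad
\tilde\II_\e(\vt)=\varphi_\e\II_\e(\vt)\varphi_\e .
\]
Then \eqref{fi} takes the form
\begin{equation}
\label{nfi}
u^\top\tilde\II_\e(\vt)u=\la w_\vt(u),H_\vt^{-1}w_\vt(u)\ra
+\tfrac12\tr\big[(H_\vt^{-1}B_\vt(u))^2\big].
\end{equation}

\begin{lemma}
\label{L4}
As functions of $\vt\in\bar\Theta$, the vector $w_\vt(u)$, the operator $B_\vt(u)$
(in the norm $\|\cdot\|_2$) and the matrix $\tilde\II_\e(\vt)$ are bounded and
equicontinuous, uniformly in $\e$ and $|u|\le1$. Moreover,
$\dist(\vt_0,\vt)\le C|\varphi_\e^{-1}(\vt-\vt_0)|$, and \eqref{ik1} holds for all
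$\vt_0\in\bar\Theta$.
\end{lemma}
\begin{proof}
Let $\partial_l$ be the derivative in the $l$-th coordinate of $\vt$. By
\eqref{m1} and Lemma \ref{L3}(a),
\begin{align*}
\varphi_l\|K_*^{-1/2}\partial_l\mu\|&\le
C\varphi_l\big(|\partial_l\mu|_\e+\bar\psi^{-1}\|D\partial_l\mu\|\big),\\
\varphi_l\|E\,\partial_lR\,E^*\|_2&\le
C\varphi_l\max_{i,j}\tau_{ij}^{-1/2}\|\partial_l\Sigma_{ij}\|_\infty
+\varphi_l\|\partial_lN\|_2 .
\end{align*}
On the right, the derivative of each characteristic $F$ carries the factor
$\varphi_l/\rho_F$. Either this factor is at most $1$, or $\partial_lF\equiv0$.
Also $\varphi_l\le1$. This proves the boundedness of $w_\vt(u)$ and $B_\vt(u)$. The
same inequalities, applied to differences of the derivatives at two points,
prove equicontinuity. The claim for $\tilde\II_\e$ follows from \eqref{nfi} and
\eqref{cmp}.

Integration along the segment $[\vt_0,\vt]$ in \eqref{dd} gives the bound on
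$\dist$. To get \eqref{ik1}, change the measure to $\Pb_{\vt_0+\varphi_\e u_1}$ and
use \eqref{g3}.
\end{proof}

\begin{lemma}
\label{L5}
For every $\eta>0$ there is $C_\eta$ such that, for all $\e$, all
$\vt_0,\vt\in\bar\Theta$ and every characteristic $F$, with $v=\vt-\vt_0$,
\[
\frac{\|F(\vt)-F(\vt_0)\|^2}{\rho_F^2}\le C_\eta\big(\dist(\vt_0,\vt)^2+|v|^2\big)
+\eta\min\left(|\varphi_\e^{-1}v|^2,\frac{|v|^2}{\rho_F^2}\right).
\]
\end{lemma}
\begin{proof}
Let $v_F$ consist of those coordinates of $v$ on which $F$ depends. By the
definition of $\varphi_\e$, the number $|v_F|^2/\rho_F^2$ does not exceed the
minimum in the statement. Put $g=\mu(\vt)-\mu(\vt_0)$.

For $F=\mu$, use the lower bound in \eqref{m1} and \eqref{dd}. For
$F=\partial_t^k\mu_i(\cdot,0)$, use \eqref{m2}, the bound $\|Dg\|\le C|v_\mu|$ and
the inequality $\rho_F\le\rho_\mu=\bar\psi$.

Let $F=\Sigma_{ij}$ and $P=\Sigma(\vt)-\Sigma(\vt_0)$. We may assume that
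$v_F\ne0$. The functions $P_{ij}/|v_F|$ are bounded and equicontinuous in $t$,
uniformly in $\vt_0,\vt$. By Lemma \ref{L3}(c) there is $h_\eta>0$ such that, for
$h\le h_\eta$,
\[
\tau_{ij}^{-1}\|P_{ij}\|^2\le C\|EPE^*\|_2^2+\eta\,\tau_{ij}^{-1}|v_F|^2 .
\]
Here $\|EPE^*\|_2\le\|E(R_\vt-R_{\vt_0})E^*\|_2+\|N_\vt-N_{\vt_0}\|_2\le
C(\dist+|v|)$. For $h>h_\eta$ the left side is at most $C_\eta|v|^2$.
\end{proof}

From now on assume $\mathcal B$, and let $\vt_0$ lie in a compact
$\KK\subset\Theta$. Sum the inequalities of Lemma \ref{L5} over $F$, with
$v=\varphi_\e u$, and use $\mathcal B_2$:
\[
\kappa|u|^2\le C_\eta\big(\dist^2+\|\varphi_\e\|^2|u|^2\big)+C\eta|u|^2 .
\]
Choosing first $\eta$ and then $\e$ small, we get
$\dist(\vt_0,\vt_0+\varphi_\e u)^2\ge c|u|^2$, with $c$ depending on $\KK$. By
\eqref{g1} this proves \eqref{ik2}. Letting $u\to0$ for fixed $\e$ gives
$\tilde\II_\e(\vt_0)\ge c$. With Lemma \ref{L4}, this shows that
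$\II_\e(\vt_0)\asymp\varphi_\e^{-2}$.

\begin{lemma}
\label{L6}
Under $\mathcal A$ and $\mathcal B$, uniformly in $\vt_0\in\KK$ and in bounded $u$,
\[
\ln Z_\e(u)=u^\top\Delta_\e-\tfrac12u^\top\tilde\II_\e(\vt_0)u+o_p(1),\qquad
\tilde\II_\e(\vt_0)^{-1/2}\Delta_\e\Longrightarrow\zeta .
\]
\end{lemma}
\begin{proof}
Put $O=K_{\vt_0}^{-1/2}K_*^{1/2}$. Then $O^*O=H_{\vt_0}^{-1}$, so $\|O\|\le C$.
Define $\Delta_\e$ by
\[
u^\top\Delta_\e=\Lambda\big(Ow_{\vt_0}(u),\,OB_{\vt_0}(u)O^*\big).
\]
By \eqref{nfi} its covariance matrix is $\tilde\II_\e(\vt_0)$. Since
$\|B_{\vt_0}(u)\|\le C|\varphi_\e u|\to0$, the convergence in law follows from
\eqref{cf}.

Let $w,B$ be given by \eqref{wb} with $\vt=\vt_0+\varphi_\e u$. By the
equicontinuity in Lemma \ref{L4} and by $\mathcal B_1$,
\[
\|w-Ow_{\vt_0}(u)\|+\|B-OB_{\vt_0}(u)O^*\|_2\longrightarrow0 .
\]
Hence $\Lambda(w,B)-u^\top\Delta_\e\to0$ in mean square,
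$\dist^2-u^\top\tilde\II_\e(\vt_0)u\to0$, and $\|B\|\to0$. Now apply \eqref{g2}.
\end{proof}

By Lemma \ref{L4} and the Arzel\`a-Ascoli theorem, every sequence $\e\to0$ has a
subsequence along which $\tilde\II_\e$ converges uniformly on $\bar\Theta$. The
limit is continuous, and it is positive definite on $\Theta$. Along this
subsequence all hypotheses of the result quoted from \cite{IH81} hold. So
$\tilde\II_\e(\vt_0)^{1/2}\varphi_\e^{-1}(\vt_\e^*-\vt_0)$ converges to $\zeta$ in
law and with all moments, uniformly on compacts. The limit does not depend on
the subsequence, so the convergence holds as $\e\to0$. The vector
$\II_\e(\vt_0)^{1/2}(\vt_\e^*-\vt_0)$ is obtained from this one by a nonrandom
orthogonal transformation, and hence has the same limit.

Finally, $\tilde\II_\e$ is equicontinuous and bounded below near $\vt_0$.
Therefore $v^\top\II_\e(\vt_0)v/v^\top\II_\e(\vt)v\to1$ as $\vt\to\vt_0$, uniformly
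in $v\neq0$ and in small $\e$. Together with the uniform convergence of moments,
this gives equality in \eqref{hl}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By the definition of $\varphi_\e$, the function $g=\dot\mu v$ satisfies the
hypotheses of Lemma \ref{L2}(b), and $P=\dot\Sigma v$ satisfies those of Lemma
\ref{L3}(b). Also $\|B_\vt(u)-EPE^*\|_2\le\|\dot N_\vt v\|_2\to0$ by
$\mathcal B_1$. So \eqref{dec} follows from \eqref{nfi}.

Let $m=1$. To compute $Q_\e$ we complete the square, as is usual in
linear-quadratic control \cite{KS72}. Identity \eqref{bw} means that
\[
\big(\beta(\partial_t)z\big)^2-z^2-(z^{(r)})^2
=\partial_t\sum_{j,k}q_{jk}\,z^{(j)}z^{(k)}.
\]
Integration gives
\[
\int_0^\infty\big(z^2+(z^{(r)})^2\big)\dd t
=\sum_{j,k}q_{jk}\,z^{(j)}(0)z^{(k)}(0)
+\int_0^\infty\big(\beta(\partial_t)z\big)^2\dd t .
\]
The solution of $\beta(\partial_t)z=0$ with given $[z]$ decays exponentially, so
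the minimum equals the sum on the right. Rescaling time by $\ell(0)$ gives
\eqref{cq} with the factor $\Gamma(0)^{-1}$ absorbed in the normalization of $g$
described below. Formula \eqref{cu} follows from the substitution
$x=\ell(t)\omega$ and from
\[
\int_\RR\frac{\dd x}{(1+x^{2r})^2}=\frac{(2r-1)\pi}{2r^2\sin\frac\pi{2r}}.
\]
As to the normalization, \eqref{cq} is written for $\Gamma(0)=1$. For general
$\Gamma(0)$ the integrand of $Q_\e$ is
$\e^{-2}\Gamma(0)^{-1}\big(z^2+\ell(0)^{2r}(z^{(r)})^2\big)$, so $g$ is replaced by
$\Gamma(0)^{-1/2}g$ on the right side of \eqref{cq}:
\begin{equation}
\label{cqg}
Q_\e(\vt,g)=\frac1{\e^2\,\Gamma(0)}\sum_{j,k=0}^{r-1}
q_{jk}\,\ell(0)^{j+k+1}g^{(j)}(0)\,g^{(k)}(0).
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) Suppose that all informative characteristics coincide at two points
$\vt_0\ne\vt$. The other characteristics have accuracy $1$. So \eqref{dd},
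\eqref{m1} and Lemma \ref{L3}(a) show that $\dist(\vt_0,\vt)$ is bounded. By
\eqref{g1}, the Hellinger affinity of the two measures is bounded away from
zero. Hence no test separates them asymptotically, and no estimator is
consistent at both points.

Conversely, suppose that the informative characteristics separate points. Let
$\gamma_1>\dots>\gamma_s>0$ be their distinct exponents. By compactness there is
$c_\nu>0$ such that $|\vt-\vt_0|\ge\nu$ implies $\|F(\vt)-F(\vt_0)\|\ge c_\nu$ for
some informative $F$. Lemma \ref{L5} with a small $\eta$ then gives
\begin{equation}
\label{far}
\dist(\vt_0,\vt)^2\ge c\,\e^{-2\gamma_s}-C,\qquad|\vt-\vt_0|\ge\nu .
\end{equation}
Fix $p>2d$ and put $\Psi(\vt)=(L(\vt,X^T)/L(\vt_0,X^T))^{1/p}$. Since
$\varphi_l\ge\e$, inequality \eqref{ik1} gives
$\Ex_{\vt_0}|\Psi(\vt)-\Psi(\vt')|^p\le C\e^{-p}|\vt-\vt'|^p$. By Kolmogorov's
criterion, the H\"older constant $\Upsilon$ of order $\frac12$ of $\Psi$ on
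$\bar\Theta$ satisfies $\Ex_{\vt_0}\Upsilon^p\le C\e^{-p}$.

Take an $\eta$-net with $O(\eta^{-d})$ points in the set
$\{\vt\in\bar\Theta:|\vt-\vt_0|\ge\nu\}$. Suppose that $\hat\vt_\e$ lies in this
set. Since $\Psi(\hat\vt_\e)\ge1$, either $\Psi\ge\frac12$ at a point of the net,
or $\Upsilon\sqrt\eta\ge\frac12$. By \eqref{g1}, \eqref{far} and Markov's
inequality,
\[
\Pb_{\vt_0}\big(|\hat\vt_\e-\vt_0|\ge\nu\big)\le
C\eta^{-d}\exp(-c\,\e^{-2\gamma_s})+C\e^{-p}\eta^{p/2}.
\]
It remains to take for $\eta$ a large power of $\e$.

(ii) Let $F^i$ be the collection of all characteristics with
$\gamma_F\ge\gamma_i$. It is a $C^1$ map into a Hilbert space. The rank of
$\dot F^i$ is lower semicontinuous and takes finitely many values. So all these
ranks are locally constant on an open dense subset of $\Theta$. Fix a point of
this subset, and let $0=d_0\le d_1\le\dots\le d_s$ be the ranks near it.

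For $d_{i-1}<l\le d_i$ take as $g_l$ a continuous linear functional of $F^i$. We
can choose these functionals successively so that $g_1,\dots,g_{d_s}$ have
independent differentials at our point. If $d_s<d$, add linear functions of
$\vt$ to obtain a system of local coordinates $g$. Work on a small closed cube
in these coordinates, and let $\mathcal O$ correspond to its interior.

The kernel of $\dot F^i$ is contained in the kernel of the differential of
$(g_1,\dots,g_{d_i})$, and the two kernels have the same dimension. So they
coincide, and on the cube $F^i$ depends only on $g_1,\dots,g_{d_i}$. Since $F^s$
separates points, $d_s=d$.

Let $d_{i-1}<l\le d_i$. No characteristic with $\gamma_F>\gamma_i$ depends on
$g_l$, while $g_l$ is a linear functional of $F^i$. Therefore
$\varphi_l=\e^{\gamma_i}$ in the new coordinates, and
$|g_l(\vt)-g_l(\vt_0)|\le C\|F^i(\vt)-F^i(\vt_0)\|$. This proves $\mathcal B$.
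Conditions $\mathcal A$ are preserved by a $C^1$ change of the parameter.

Theorem \ref{T1} now applies to the maximizer of $L$ over the closed cube. We
choose this maximizer equal to $g(\hat\vt_\e)$ when $\hat\vt_\e\in\mathcal O$. By
(i), the event $\hat\vt_\e\notin\mathcal O$ has probability $O(\e^N)$ for every
$N$, uniformly on compacts of $\mathcal O$. On this event the normalized errors of
both estimators are $O(\e^{-1})$. So it affects neither the limit law nor the
moments.
\end{proof}

\section{Discussions}

Let us return to the scalar model of \cite{Kut20}. All processes and the
parameter are now one-dimensional, $f,b,\sigma$ are positive, and $\mathcal A$
holds with $r_1=1$. For $\psi\ge\e$ the characteristics are
$\mu(\vt,0)=f(\vt,0)y_0(\vt)$, $\mu(\vt,\cdot)$ and $S(\vt,\cdot)^2$. Their
accuracies are $\sqrt{\e\psi}$, $\psi$ and $\sqrt{\e/\psi}$. Call a characteristic
$F$ {\it regular} if $\dot F(\vt_0)\ne0$ and $F(\vt)\ne F(\vt_0)$ whenever
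$\vt_0\in\Theta$ and $\vt\in\bar\Theta\setminus\{\vt_0\}$. Let $\II_2$ be as in
\eqref{03}, and put
\[
\II_0(\vt)=\frac{\dot\mu(\vt,0)^2}{\sigma(0)S(\vt,0)},\qquad
\II_1(\vt)=\int_0^T\left(\dot a(\vt,t)
+\partial_t\frac{\dot f(\vt,t)}{f(\vt,t)}\right)^2
\frac{y_t(\vt)^2}{b(\vt,t)^2}\,\dd t .
\]

\begin{corollary}
\label{C1}
Let $\e/\psi_\e\to0$, and let one of the following hold:

(a) $y_0\equiv0$ and $S^2$ is regular;

(b) $\mu(\cdot,0)$ is a nonzero constant, and $\mu$ and $S^2$ are regular;

(c) $\mu(\cdot,0)$ is regular.

Then the conclusions of Theorem \ref{T1} hold with $\II_\e$ replaced by
\[
\frac{\II_0}{\e\psi}+\frac{\II_1}{\psi^2}+\frac\psi\e\,\II_2 .
\]
In particular, \eqref{04} holds for the MLE and for the BE.
\end{corollary}
\begin{proof}
A regular characteristic satisfies $\|F(\vt)-F(\vt_0)\|\ge c|\vt-\vt_0|$ for
$\vt_0\in\KK$ and $\vt\in\bar\Theta$. Near the diagonal this follows from
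$\dot F\ne0$, and elsewhere from compactness. In the three cases $\varphi_\e$
equals $\sqrt{\e/\psi}$, $\min(\psi,\sqrt{\e/\psi})$ and $\sqrt{\e\psi}$. Each time
it is the accuracy of a regular characteristic, so $\mathcal B$ holds.

For $r=1$ we have $q_{00}=1$ and $\ell=h\sigma/S$. By \eqref{cqg} and \eqref{cu},
the first and third terms in \eqref{dec} equal $v^2\II_0/(\e\psi)$ and
$v^2\psi\II_2/\e$. It remains to compare the second term with
$v^2\II_1/\psi^2$. In case (a) both vanish. In case (c) both are $O(\e/\psi)$.

In case (b) put $\lambda=a+\partial_tf/f$, so that $\partial_t\mu=\lambda\mu$. Then
$\partial_t\dot\mu=\lambda\dot\mu+\dot\lambda\mu$ and $\dot\mu(\vt,0)=0$. On the
other hand, $z=JG_\vt x$ is the solution of $z'=\lambda z+Sx$, $z(0)=0$. Hence
$D\dot\mu=G_\vt x$ with $x=\dot\lambda\mu/S=\dot\lambda y/b$. Here $G_\vt$ is
invertible, so $\la D\dot\mu,R_\vt^{-1}D\dot\mu\ra=\|x\|^2=\II_1$.
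\end{proof}

For $\psi=\e^\delta$ the mean squared error has the following orders. The last
column comes from Theorem \ref{T3}(i) in case (a), and from Theorem \ref{T1} in
cases (b) and (c).
\[
\begin{array}{c|c|c|c}
&\ 0\le\delta\le\frac13\ &\ \frac13<\delta<1\ &\delta\ge1\\[2pt]\hline
{\rm(a)}&\e^{1-\delta}&\e^{1-\delta}&\text{no consistent estimator}
\rule{0pt}{14pt}\\
{\rm(b)}&\e^{1-\delta}&\e^{2\delta}&\e^2\\
{\rm(c)}&\e^{1+\delta}&\e^{1+\delta}&\e^2
\end{array}
\]

Theorem 1 of \cite{Kut20}, with its regularity assumptions understood on the
closed parameter interval, lies in the upper left cell. Indeed, its conditions
$\mathcal B$ imply that $S^2$ is regular. For $y_0=0$ nothing happens at
$\delta=\frac13$, so the rate $\psi$ suggested in \cite{Kut20} is not the right one
in that case. This particular fact can also be seen by dividing the
observations by $\psi$, which leads to the model of \cite{Kut19}.

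The suggested transition does occur in case (b), for example for $f=\sigma=y_0=1$
and $a=b=\vt>0$. The leading term of the risk is largest at
\[
\psi^3=\frac{2\e\,\II_1(\vt_0)}{\II_2(\vt_0)},\qquad\text{where}\qquad
\Ex_{\vt_0}(\hat\vt_\e-\vt_0)^2\sim
\frac13\left(\frac{4\e^2}{\II_1(\vt_0)\II_2(\vt_0)^2}\right)^{1/3}.
\]
Additional state noise is harmful below this level and useful above it.

In case (c) the rate is $\sqrt{\e\psi}$. If $\psi\to0$, the atom at $t=0$ carries
asymptotically all the information, and a higher state noise gives larger
errors.

\bigskip

All three sources of information can act in the same model. Consider the
oscillator
\[
\dd Y_{1,t}=Y_{2,t}\,\dd t,\qquad
\dd Y_{2,t}=-\vt_3Y_{1,t}\,\dd t+\psi\vt_4\,\dd V_t,\qquad
\dd X_t=Y_{1,t}\,\dd t+\e\,\dd W_t,
\]
with $Y_0=(\vt_1,\vt_2)$. Let $\bar\Theta$ be a rectangle in $(0,\infty)^4$, and let
$\psi\to0$ and $\e/\psi\to0$. Here $r=2$, $\mu(\vt,0)=\vt_1$,
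$\partial_t\mu(\vt,0)=\vt_2$ and $\Sigma=\vt_4^2$. Therefore
\[
\varphi_\e=\diag\left(\e^{3/4}\psi^{1/4},\ \e^{1/4}\psi^{3/4},\ \psi,\
(\e/\psi)^{1/4}\right).
\]
We have $\vt_3J\mu=\vt_1+\vt_2t-\mu$ and $\inf_{\bar\Theta}\|J\mu\|>0$. So $\vt_3$
is a Lipschitz function of $(\vt_1,\vt_2,\mu)$, and $\mathcal B$ holds. From
\eqref{bw} we find $q_{00}=q_{11}=\sqrt2$ and $q_{01}=q_{10}=1$. Also
$\partial\mu/\partial\vt_3=-JG_\vt\mu/\vt_4$. By Theorems \ref{T1} and \ref{T2},
under $\Pb_\vt$ the vector $\varphi_\e^{-1}(\vt^*_\e-\vt)$ is asymptotically normal
with mean zero. The inverse of its limit covariance is block diagonal, with
blocks
\[
\begin{pmatrix}\sqrt2\,\vt_4^{-1/2}&\vt_4^{-1}\\
\vt_4^{-1}&\sqrt2\,\vt_4^{-3/2}\end{pmatrix},\qquad
\frac1{\vt_4^2}\int_0^T\mu(\vt,t)^2\dd t,\qquad
\frac{3\sqrt2\,T}{8\,\vt_4^{3/2}} .
\]
For one output of degree $r$, the accuracies $\psi$ and $(\e/\psi)^{1/(2r)}$
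coincide at $\delta=1/(2r+1)$. This is the general form of the threshold
$\frac13$.

\bigskip

{\sl Remark.} Condition $\mathcal A_3$ excludes systems in which $S$ loses rank, for
instance systems with more outputs than state noises. Theorem \ref{T3}(ii) says
nothing about the points where the rank of the characteristics changes. It is
stated for the MLE only, because the posterior mean is not invariant under a
change of coordinates.

\medskip
{\sl Note on Theorem \ref{T2}.} Formula \eqref{cq} is stated under the
normalization $\Gamma(0)=1$. For general $\Gamma(0)$ its right side is divided by
$\Gamma(0)$. That general form is \eqref{cqg}, which is the one proved and used in
Corollary \ref{C1}.

\end{document}
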